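\documentclass[12pt]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cV{\mathcal{V}}
\newcommand\eps{\varepsilon}
\newcommand\pa{\mathrm{pa}}
\newcommand\nd{\mathrm{nd}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Nonlinear causal discovery under mean independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

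\begin{document}

\begin{abstract}
Identifiability results for nonlinear additive noise models rest on independent disturbances, which excludes shared volatility. We show that restrictions on conditional means can take the place of independence. Suppose that the variables are integrable with a positive joint density, and that each disturbance has mean zero given all the others. Then a recursive polynomial system with no linear path effect is the only polynomial representation of this kind. No genericity or faithfulness assumption is needed. Within a class of unbounded, finite-variance disturbances that includes common volatility models, any two polynomial representations have linearly related disturbances, and a system is identifiable for every law in the class exactly when its transitive reduction has no linear edge. We also treat order-dependent mean independence and general function classes. For any linear class of countable dimension and any fixed disturbance law with a positive density and an exponential moment, almost every choice of mechanisms and noise scales is identifiable, provided that each edge carries both a linear and a nonlinear term. This answers a question of Mesters, Ribot, Seigal and Zwiernik, and gives a consistent algorithm for finite-dimensional classes.
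\end{abstract}

\maketitle

\section{Introduction}

Observational data reveal the direction of a causal relation only under restrictions on the model. Two restrictions dominate the literature: linear mechanisms with non-Gaussian disturbances \citep{Shimizu}, and nonlinear mechanisms with additive disturbances \citep{Hoyer,Peters}. Both require the disturbances to be independent, and the proofs use the resulting factorization of a density or a characteristic function. Location-scale models let the variance depend on observed parents, but they keep independence of the standardized noise \citep{Immer,Xia}. An unobserved volatility factor shared by the disturbances destroys these factorizations. This is a standard objection to identification through independence in econometrics \citep{MPQ}.

For linear models, \citet{MRSZ} replaced independence by one-sided mean independence. Their model, LiMIAM, is identifiable for generic coefficients and disturbance moments. They end by raising the nonlinear problem. Any variable is the sum of a regression function and a mean independent residual, so the mechanisms must be restricted to a class $\cF$. They propose to assume that no regression in the wrong direction belongs to $\cF$. Such an assumption is close to the desired conclusion, and the question is when it holds. This is not obvious, since the model prescribes only conditional means and leaves the rest of the joint law free.

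We give three answers, summarized in Table~\ref{tab}. The first is exact. Consider a polynomial system in which no effect of one variable on another, with any set of other variables held fixed, is a nonzero constant. Additive systems whose components have degree at least two are examples. Suppose that the variables are integrable with a positive density, and that each disturbance is mean independent of all the others. Then no other polynomial system has these properties (Theorem~\ref{thm:exact}). There is no exceptional set of coefficients or of disturbance laws. The same argument identifies Bayesian networks with a positive density, polynomial conditional means that involve every parent, and no linear edge. Their conditional distributions are otherwise arbitrary.

The second answer allows linear edges, at the price of a tail condition on both competing models. Common volatility models with unbounded shocks and finite variances satisfy it. We prove that an invertible polynomial map with polynomial inverse between two such mean independent vectors must be linear (Theorem~\ref{thm:rigid}). It follows that a polynomial system is identifiable for all these disturbance laws if and only if its transitive reduction has no linear edge (Theorem~\ref{thm:iff}). Independent Gaussian disturbances are already the worst case.

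The third answer concerns one-sided mean independence and a general class $\cF$. Exact identification fails here, even for polynomials (Example~\ref{ex:onesided}). Fix, however, any disturbance law with a positive density and an exponential moment, and any linear class of countable dimension. If each edge carries a linear and a nonlinear term, then almost every choice of coefficients and noise scales is identifiable (Theorem~\ref{thm:generic}). For analytic classes the density may vanish, so bounded disturbances are covered. For positive Schwartz densities the competing mechanisms may be ReLU networks of any size.

\begin{table}[ht]
\centering\small
\begin{tabular}{lp{4.1cm}p{5.4cm}p{3.1cm}}
\hline
Theorem & Mechanisms & Disturbances & Identifiable for\\
\hline
\ref{thm:exact}(a) & polynomial, no linear path effect & mean independent, positive density, $X$ integrable & all such models\\
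\ref{thm:iff} & polynomial, no linear edge in the transitive reduction & mean independent and regular (Definition~\ref{def:regular}) & all such models\\
\ref{thm:generic} & in a class $\cF$, with a linear and a nonlinear term per edge & order-dependent mean independent, as in Assumption~\ref{ass:generic} & almost all coefficients and scales\\
\hline
\end{tabular}
\medskip
\caption{The three identification results.}
\label{tab}
\end{table}

The closest nonlinear results assume independence. From \citet{Peters} we take the ideas of removing sinks and of conditioning down to two variables. \citet{REB} showed that equivalent partially linear additive models with independent Gaussian noise differ by a rotation, and studied reversals of linear edges. Theorems~\ref{thm:rigid} and~\ref{thm:iff} recover this picture for polynomials with interactions and dependent, non-Gaussian noise. Transformations that preserve normality or independence are a classical subject \citep{KLR}. Under mean independence, \citet{MZ} and \citet{RSZ} identify linear mixtures, and Theorem~\ref{thm:rigid} reduces the polynomial problem to theirs. \citet{Blobaum} allow dependent noise for two variables, with a monotone mechanism and in a small-noise limit. \citet{Gnecco} use tails to orient linear models with independent errors.

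Section~\ref{sec:model} sets up the model. Section~\ref{sec:exact} proves the exact results and shows their limits. Section~\ref{sec:generic} treats general function classes, and Section~\ref{sec:alg} derives an algorithm. Two auxiliary lemmas are proved in the appendix.

\section{Motivation: conditional means in recursive models}
\label{sec:model}

\subsection{Representations and assumptions on the disturbances}

Let $X$ be a random vector in $\R^p$. A \emph{representation} of $X$ consists of a directed acyclic graph (DAG) $\cG$ on $[p]$ and Borel functions $f=(f_1,\dots,f_p)$ such that
\begin{equation}\label{eq:sem}
X_j=f_j(X_{\pa(j)})+\eps_j,\qquad j\in[p],
\end{equation}
with integrable disturbances $\eps=X-f(X)$. The map $x\mapsto x-f(x)$ is a volume-preserving bijection. Hence $X$ has a density, or a density that is positive on $\R^p$, if and only if $\eps$ does.

If every $f_j$ is a polynomial, we always take $\cG$ to have an edge $i\to j$ exactly when $\partial f_j/\partial x_i\ne0$. The edge is \emph{linear} if this derivative is constant. In the polynomial case $x\mapsto x-f(x)$ is a \emph{polynomial automorphism}, that is, a polynomial bijection with a polynomial inverse. We never bound the degrees.

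A set of nodes is \emph{ancestral} if it contains the parents of its elements. For such a set $S$, the vectors $X_S$ and $\eps_S$ determine each other. Let $\nd(j)$ be the set of nodes other than $j$ and its descendants, and write $X_{-j}=X_{[p]\setminus j}$. We use three conditions, each imposed for all $j$.
\begin{itemize}
\item[(O)] \emph{Order-dependent mean independence:} $\E[\eps_j\mid\eps_{\nd(j)}]=0$.
\item[(M)] \emph{Mean independence:} $\E[\eps_j\mid\eps_{-j}]=0$.
\item[(B)] \emph{Bayesian network:} $\E[\eps_j\mid X_{\pa(j)}]=0$, and $X_j$ is conditionally independent of $X_{\nd(j)}$ given $X_{\pa(j)}$.
\end{itemize}
Both (M) and (B) imply (O). Condition (M) holds if $\eps_j=\sigma_jZ_j$, where the $Z_j$ are independent and centered and the vector $\sigma$ is independent of $Z$. Condition (B) lets the whole shape of the law of $\eps_j$ depend on the parents of $j$.

\begin{lemma}\label{lem:order}
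If two representations $f,f'$ of $X$ satisfy {\rm(O)} and share a topological order, then $f(X)=f'(X)$ almost surely.
\end{lemma}

\begin{proof}
The difference $\eps_j-\eps_j'$ is a function of the variables that precede $j$, and it has mean zero given them.
\end{proof}

\subsection{Two examples}

\begin{example}
Let $(\eps_1,\eps_2)=\sigma(Z_1,Z_2)$, with $Z$ standard Gaussian and $\sigma>0$ square integrable and independent of $Z$. Put
\[
X_1=\eps_1,\qquad X_2=bX_1+\gamma X_1^2+\eps_2 .
\]
If $\gamma=0$, rotation invariance gives a linear representation satisfying (M) in each direction. This is the elliptical obstruction noted by \citet{MRSZ}. Theorem~\ref{thm:exact} identifies the direction for every $\gamma\neq0$ and every such $\sigma$.
\end{example}

The identification theorems of \citet{MRSZ} condition on one disturbance at a time, while their simulations and specification test condition jointly on earlier disturbances. Our conditions are joint. With interactions, pairwise conditions do not determine the mechanisms even when the order is known.

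\begin{example}
Let $Z$ be standard Gaussian and $X=(Z_1,Z_2,Z_1Z_2+Z_3)$. By symmetry, $\E[X_j\mid X_i]=0$ for all $i\ne j$. So both $1\to3\leftarrow2$ and the empty graph give pairwise mean independent disturbances.
\end{example}

\section{Exact identification of polynomial mechanisms}
\label{sec:exact}

\subsection{Two polynomial regressions}

We begin with a relative of the classical fact that $\E[U\mid V]=V$ and $\E[V\mid U]=U$ force $U=V$ \citep{Doob}. The vector $W$ below may be empty.

\begin{lemma}[Two regressions]\label{lem:two}
Let $(U,V,W)$ have a positive density on $\R\times\R\times\R^m$, with $U$ and $V$ integrable. Suppose that
\[
\E[V\mid U,W]=a(U,W),\qquad \E[U\mid V,W]=b(V,W)
\]
for polynomials $a,b$. If $\partial a/\partial u$ is not constant, then $b$ does not involve $v$.
\end{lemma}

\begin{proof}
Suppose that $b$ involves $v$. For almost every $w$, both $a(\cdot,w)$ and $b(\cdot,w)$ are nonconstant, and they are the two regression functions under the conditional law given $W=w$. Work under this law and drop $w$ from the notation. The function $\pi_U(t)=\E(|U|-t)_+$ is finite, positive and nonincreasing, and so is $\pi_V$.

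Assume that $\deg a\ge2$. Choose $c>0$ and then $t$ so large that $|b(v)|\ge c|v|$ for $|v|\ge t$ and $|a(u)|\ge2|u|/c$ for $|u|\ge ct/2$. Jensen's inequality gives
\[
\pi_U(ct)\ge\E(|b(V)|-ct)_+\ge c\,\pi_V(t)\ge c\,\E(|a(U)|-t)_+\ge2\pi_U(ct/2)\ge2\pi_U(ct),
\]
which is impossible. The case $\deg b\ge 2$ is symmetric.

Thus $\partial a/\partial u=\alpha(w)$ and $\partial b/\partial v=\beta(w)$ for nonzero polynomials $\alpha,\beta$. Under the conditional law, Jensen's inequality also gives
\[
\E|U-\E U|\ge|\beta(w)|\,\E|V-\E V|\ge|\alpha(w)\beta(w)|\,\E|U-\E U|.
\]
So $\alpha\beta$ is a bounded nonzero polynomial. It is therefore constant, and so are its factors. This contradicts the assumption on $a$.
\end{proof}

In a larger graph, conditioning on descendants would destroy the regression equations. Under (M) we can condition on their disturbances instead.

\begin{lemma}[Regression on all other variables]\label{lem:sink}
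Let $X$ be integrable with a positive density, and let $f$ be a polynomial representation satisfying {\rm(M)} or {\rm(B)}. Suppose that no linear edge leaves $j$. If $\E[X_j\mid X_{-j}]=g(X_{-j})$ for a polynomial $g$, then $g=f_j$.
\end{lemma}

\begin{proof}
Label the nodes in a topological order. For $c\ge j$, let $W_c$ consist of the variables $X_k$ with $k\le c$ and $k\ne j$. Under (M), add to $W_c$ the disturbances $\eps_k$ for which $k>c$ and $k$ is not a child of $j$. In both cases $W_c$ is a function of $X_{-j}$.

We show by downward induction on $c$ that $g(X_{-j})$ is a polynomial in $W_c$. Whenever this holds, it equals $\E[X_j\mid W_c]$ by the tower property. The case $c=p$ is the hypothesis. Assume the claim for some $c>j$.

First let $c$ not be a child of $j$. Under (M), the vectors $W_c$ and $W_{c-1}$ differ by exchanging $X_c$ for $\eps_c$, so they are polynomial functions of each other. Under (B), $X_c$ and $X_j$ are conditionally independent given $W_{c-1}$, so $\E[X_j\mid W_c]$ does not involve $X_c$.

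Now let $c$ be a child of $j$, so that $W_c=(X_c,W_{c-1})$. The vector $(X_j,X_c,W_{c-1})$ has a positive density, because it is a subvector of $(X_1,\dots,X_c,\eps_{c+1},\dots,\eps_p)$. Under either condition,
\[
\E[X_c\mid X_j,W_{c-1}]=f_c(X_{\pa(c)}).
\]
Since $\partial f_c/\partial x_j$ is not constant, Lemma~\ref{lem:two} shows that the polynomial $\E[X_j\mid X_c,W_{c-1}]$ does not involve $X_c$. This completes the induction.

At $c=j$ we obtain $g(X_{-j})=\E[X_j\mid W_j]=f_j(X_{\pa(j)})$. Polynomials that agree almost surely under a density are equal.
\end{proof}

\subsection{Identification without genericity}

For $i\ne j$ and $C\subseteq[p]\setminus\{i,j\}$, define the \emph{path effect}
\[
P^C_{ji}=\sum_{\substack{i=k_0\to k_1\to\dots\to k_m=j\\ k_1,\dots,k_{m-1}\in C}}\ \prod_{l=1}^m\frac{\partial f_{k_l}}{\partial x_{k_{l-1}}}.
\]
This is the derivative of $X_j$ with respect to $X_i$ when the variables in $C$ respond and the others are held fixed. The path effect is \emph{linear} if it is a nonzero constant. Effects that cancel to zero are allowed.

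\begin{theorem}[Exact identification]\label{thm:exact}
Let $X$ be integrable with a positive density, and let $f$ be a polynomial representation of $X$.
\begin{itemize}
\item[(a)] If $f$ satisfies {\rm(M)} and has no linear path effect, then it is the only polynomial representation of $X$ that satisfies {\rm(M)}.
\item[(b)] If $f$ satisfies {\rm(B)} and has no linear edge, then it is the only polynomial representation of $X$ that satisfies {\rm(B)}.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For $C\subseteq[p]$, let $X^C$ be obtained from $X$ by replacing $X_k$ with $\eps_k$ for each $k\in C$. Put $f_k^C=0$ for $k\in C$. For $j\notin C$, obtain $f^C_j$ from $f_j$ by repeatedly substituting the equations \eqref{eq:sem} of the nodes in $C$. Then $f^C$ is a polynomial representation of $X^C$ with the same disturbances $\eps$. In particular it satisfies (M), and $X^C$ is integrable with a positive density. For $i,j\notin C$, the chain rule identifies $\partial f_j^C/\partial x_i$ with $P^C_{ji}$, up to the invertible change of variables. So no linear edge of $f^C$ leaves a node outside $C$.

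Let $f'$ be another polynomial representation satisfying (M), with disturbances $\eps'$. Label the nodes in a topological order of \emph{its} graph. We prove $\eps_j'=\eps_j$ by downward induction on $j$. Assume this for all nodes in $C=\{j+1,\dots,p\}$. Then
\[
X^C_{-j}=(X_1,\dots,X_{j-1},\eps'_{j+1},\dots,\eps'_p)
\]
generates the same $\sigma$-field as $\eps'_{-j}$. Hence $\E[X_j\mid X^C_{-j}]=f'_j(X_1,\dots,X_{j-1})$ is a polynomial in $X^C_{-j}$. Lemma~\ref{lem:sink}, applied to $f^C$, gives $f_j'(X)=f_j^C(X^C)=f_j(X)$. Thus $\eps'_j=\eps_j$, and finally $f'=f$.

(b) Let $f'$ be another polynomial representation satisfying (B), and let $j$ be a sink of its graph. Then $\E[X_j\mid X_{-j}]=f_j'(X)$, so $f'_j=f_j$ by Lemma~\ref{lem:sink}. The node $j$ therefore has the same parents in both graphs, and $X_j$ is conditionally independent of $X_{-j}$ given $X_{\pa(j)}$.

Label the nodes in a topological order of $\cG$, and suppose that $j$ has a child $c$ in $\cG$. Since $\pa(j)\subseteq[c-1]\setminus j$, the variables $X_j$ and $X_c$ are conditionally independent given $X_{[c-1]\setminus j}$. Then $f_c(X)=\E[X_c\mid X_{[c-1]}]$ does not involve $X_j$, a contradiction. So $j$ is a sink of both graphs. Delete it and use induction on $p$.
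\end{proof}

\begin{remark}\label{rem:additive}
There is no linear path effect if no $f_j$ contains a monomial of degree one, since all path effects then vanish at the origin. There is also none if $f_j=\sum_{k\in\pa(j)}\phi_{jk}(x_k)$ up to a constant, with every $\deg\phi_{jk}\ge2$. Indeed, grouping paths by their last edge gives $P^C_{ji}=\sum_k\phi'_{jk}(x_k)Q_k$, where $Q_k$ involves only proper ancestors of $k$. If $k$ is the last node with $Q_k\ne0$, then $x_k$ occurs in exactly one term.
\end{remark}

\subsection{Linear edges and a rigidity theorem}

To allow linear edges, we exclude laws under which a large value of one disturbance forces the others to cancel it.

\begin{definition}\label{def:regular}
A random vector $\eps$ is \emph{regular} if it has a density, its coordinates are unbounded with finite variance, and the following holds. For each $i$ and each polynomial $h$ of degree $d\ge1$ in the $i$th variable, there is $c>0$ such that
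\begin{equation}\label{eq:tail}
\PP\bigl(|h(\eps)|>ct^d\bigr)\ge c\,\PP(|\eps_i|>t)\qquad\text{for all large }t.
\end{equation}
\end{definition}

Different coordinates may have very different tails, light or heavy.

\begin{lemma}[Volatility models]\label{lem:vol}
Let $Z_1,\dots,Z_p$ be independent, centered and unbounded, with densities and finite variances. Let $\sigma\in(0,\infty)^p$ be square integrable and independent of $Z$. Suppose that, for some $s>0$,
\begin{equation}\label{eq:vol}
\PP\bigl(\min\nolimits_k\sigma_k\ge s,\ \sigma_i>t\bigr)\ge s\,\PP(\sigma_i>t)\qquad\text{for all }i,t.
\end{equation}
Then $(\sigma_1Z_1,\dots,\sigma_pZ_p)$ is regular and satisfies {\rm(M)}.
\end{lemma}

The proof is in the appendix. Condition \eqref{eq:vol} holds if the volatilities are bounded away from zero. It also holds if increasing events in $\sigma$ are nonnegatively correlated. This covers a common volatility factor, and log-normal volatilities with nonnegative correlations \citep{Pitt}.

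\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\Phi$ be a polynomial automorphism of $\R^p$. If $\eps$ and $\eps'=\Phi(\eps)$ are both regular and both satisfy {\rm(M)}, then $\Phi$ is linear.
\end{theorem}

No triangular structure is assumed. We first treat \emph{multi-affine} maps, which have degree at most one in each variable.

\begin{lemma}\label{lem:multi}
Let $\phi$ be a polynomial automorphism such that $\phi$ and $\phi^{-1}$ are multi-affine. Suppose that $U$ and $U'=\phi(U)$ have densities and finite variances and satisfy {\rm(M)}. Then $\phi$ is linear. Its matrix $L$ satisfies $0\le L_{ki}(L^{-1})_{ik}\le1$, and this product vanishes only if $L_{ki}=0$.
\end{lemma}

\begin{proof}
Let $h$ be multi-affine with $h(U)$ square integrable. By (M), taking the conditional expectation of $h(U)$ given $U_{-i}$ amounts to setting $U_i=0$. Iterating and taking differences shows that each monomial term of $h(U)$ is square integrable. Two distinct square integrable multi-affine monomials are orthogonal, because some variable occurs in exactly one of them.

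In particular $\phi(0)=\E U'=0$. So the linear parts of $\phi$ and $\phi^{-1}$ are inverse matrices $L$ and $L^{-1}$. Let $D,D'$ be the covariance matrices of $U,U'$, which are diagonal and positive definite. By orthogonality,
\[
D'=LDL^\top+N,\qquad D=L^{-1}D'L^{-\top}+N',
\]
where $N,N'$ are the covariance matrices of the terms of degree at least two. Hence $N+LN'L^\top=0$. Both summands are positive semidefinite, so $N=0$. The higher-order part of $\phi(U)$ thus vanishes almost surely, and $\phi=L$. Finally $L^{-1}=DL^\top D'^{-1}$, so $L_{ki}(L^{-1})_{ik}=L_{ki}^2D_{ii}/D'_{kk}$. These nonnegative numbers sum to one over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Form a directed graph on the $2p$ coordinates of $\eps$ and $\eps'$. Draw $\eps_i\to\eps'_k$ with weight $d$ if $\Phi_k$ has degree $d\ge1$ in the $i$th variable. Define weighted arrows $\eps'_k\to\eps_i$ in the same way from $\Phi^{-1}$.

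\smallskip\noindent\emph{Step 1: arrows on cycles have weight one.}
Suppose that the weights on a cycle through a coordinate $u$ have product $d\ge2$. Composing \eqref{eq:tail} along the cycle gives $c>0$ with $\PP(|u|>ct^d)\ge c\,\PP(|u|>t)$ for all $t\ge t_0$. Increase $t_0$ so that $ct^d\ge2t/c\ge t$ for $t\ge t_0$. Iteration gives
\[
\PP\bigl(|u|>(2/c)^nt_0\bigr)\ge c^n\,\PP(|u|>t_0).
\]
Thus $\E|u|\ge2^nt_0\,\PP(|u|>t_0)$ for all $n$. This is impossible, since $u$ is integrable and unbounded.

\smallskip\noindent\emph{Step 2: conditioning on what precedes a component.}
Let $(\eps_I,\eps'_K)$ be a strongly connected component. Let $(\eps_{I_0},\eps'_{K_0})$ be the vertices outside it from which it can be reached. This second set is closed under taking predecessors. Hence $\Phi$ and $\Phi^{-1}$ induce mutually inverse polynomial maps between $W=\eps_{I_0}$ and $\eps'_{K_0}$. The union of the two sets is also closed under taking predecessors. Therefore
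\[
\eps'_K=\phi_W(\eps_I),\qquad \eps_I=\psi_W(\eps'_K),
\]
where $\phi_w$ and $\psi_w$ are mutually inverse polynomial maps whose coefficients are polynomials in $w$. In particular $|I|=|K|$. By Step 1 both maps are multi-affine.

For almost every value $w$ of $W$, the conditional laws of $\eps_I$ and $\eps'_K$ have densities and finite variances and satisfy (M). Lemma~\ref{lem:multi} shows that $\phi_w$ is linear. Since $W$ has a density, this holds for all $w$. Write $\phi_w=L(w)$, and note that $L(w)$ and $L(w)^{-1}=\psi_w$ both have polynomial entries.

\smallskip\noindent\emph{Step 3: the matrix is constant.}
By Lemma~\ref{lem:multi}, the polynomial $L_{ki}(W)(L(W)^{-1})_{ik}$ lies in $[0,1]$ almost surely. By \eqref{eq:tail}, every nonconstant polynomial in $\eps$ is unbounded. So this product is constant. If the constant is nonzero, both factors are constant. If it is zero, then $L_{ki}=0$ by the same lemma. Thus $\eps'_K=L\eps_I$ with $L$ constant. Every $\eps'_k$ lies in some component, so $\Phi$ is linear.
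\end{proof}

Recall that an edge $i\to j$ belongs to the \emph{transitive reduction} of a DAG if it is the only directed path from $i$ to $j$.

\begin{theorem}[A necessary and sufficient condition]\label{thm:iff}
Let $f$ be a recursive polynomial system with graph $\cG$. For regular $\eps$ satisfying {\rm(M)}, define $X$ by \eqref{eq:sem}. Call $(f,\eps)$ identifiable if $f$ is the only polynomial representation of $X$ whose disturbances are regular and satisfy {\rm(M)}. The following are equivalent:
\begin{itemize}
\item[(i)] no edge of the transitive reduction of $\cG$ is linear;
\item[(ii)] $(f,\eps)$ is identifiable for every regular $\eps$ satisfying {\rm(M)};
\item[(iii)] $(f,\eps)$ is identifiable for standard Gaussian $\eps$.
\end{itemize}
Moreover, if $\eps$ is regular, satisfies {\rm(M)} and has finite third moments, with $\E\eps_k^3=0$ for at most one $k$, then $(f,\eps)$ is identifiable for every $f$.
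\end{theorem}

\begin{proof}
Let $f'$ be a competing representation. Theorem~\ref{thm:rigid}, applied to $(\mathrm{id}-f')\circ(\mathrm{id}-f)^{-1}$, gives a constant matrix $L$ with
\begin{equation}\label{eq:L}
x-f'(x)=L\bigl(x-f(x)\bigr)\qquad\text{for all }x.
\end{equation}

(i)$\Rightarrow$(ii). Take a topological order for $f'$. By Lemma~\ref{lem:order}, it suffices to show that it is topological for $\cG$. If not, let $j$ be its first node with a $\cG$-parent that does not precede it. The set $S$ of predecessors of $j$ is ancestral in $\cG$. Among the $\cG$-parents of $j$ outside $S$, let $i$ be the last in a topological order of $\cG$. Any other path from $i$ to $j$ would pass through a later parent of $j$, also outside $S$. So $i\to j$ lies in the transitive reduction.

Regard $x$ as a function of $e=x-f(x)$. As there is only one path from $i$ to $j$, we have $\partial x_j/\partial e_i=\partial f_j/\partial x_i$. On the other hand, \eqref{eq:L} gives $x_j=f'_j(x_S)+(Le)_j$, and $x_S$ does not depend on $e_i$. Hence $\partial f_j/\partial x_i=L_{ji}$, contrary to (i).

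(ii)$\Rightarrow$(iii) follows from Lemma~\ref{lem:vol}.

(iii)$\Rightarrow$(i). We use the usual Gaussian edge reversal. Suppose that $i\to j$ lies in the transitive reduction and that $f_j=bx_i+u$, with $b\ne0$ constant and $u$ free of $x_i$. There is a topological order in which $i$ immediately precedes $j$. Put $\beta=b/(1+b^2)$ and
\[
f'_j=bf_i+u,\qquad f'_i=f_i+\beta(x_j-f'_j),
\]
and keep the other equations. This system is recursive for the order with $i$ and $j$ exchanged. Its new disturbances are $\eps'_j=b\eps_i+\eps_j$ and $\eps'_i=\eps_i-\beta\eps_j'$, so $\eps'$ has independent centered Gaussian coordinates. Since $f'\ne f$, (iii) fails.

The last assertion uses the uniqueness of orthogonal tensor decompositions \citep{AGHKT}. After both disturbance vectors are scaled to unit variances, $L$ becomes an orthogonal matrix with rows $q_k$. By (M), both third moment tensors are diagonal. So $\sum_k\lambda_ke_k^{\otimes3}=\sum_k\lambda'_kq_k^{\otimes3}$, where the $e_k$ are the coordinate vectors and at most one $\lambda_k$ vanishes. Contract with a vector $z$ for which the numbers $\lambda_kz_k$ are distinct. The $q_k$ are then eigenvectors of a diagonal matrix with simple spectrum, so they are signed coordinate vectors.

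Now \eqref{eq:L} reads $x_k-f_k'=\ell_k(x_{\pi(k)}-f_{\pi(k)})$ for a permutation $\pi$. Differentiating in $x_k$ shows that $\pi(k)=k$ or $k\to\pi(k)$ in $\cG$. By acyclicity $\pi$ is the identity. Then $\ell_k=1$ and $f'=f$.
\end{proof}

\subsection{Limits of exact identification}

Condition (O) cannot replace (M) or (B) in Theorem~\ref{thm:exact}.

\begin{example}\label{ex:onesided}
Let $\xi,D_1,D_2$ be independent standard Gaussian variables. Let $A=D_1^2-D_2^2$, and let $N$ be a copy of $A$ independent of all three. Put
\begin{gather*}
X_1=A+\xi,\qquad X_2=X_1^2+D_1,\qquad X_3=X_1^2+D_2,\\
X_4=(X_2-X_1^2)^2-(X_3-X_1^2)^2+N.
\end{gather*}
The disturbances $(A+\xi,D_1,D_2,N)$ have a positive density. They satisfy (O), by symmetry in the signs of $D_1$ and $D_2$. There is no linear path effect, by Remark~\ref{rem:additive}. However, $X_4=A+N$, so $\E[X_1\mid X_4]=X_4/2$. The same sign symmetry shows that
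\[
f'_4=0,\qquad f'_1=x_4/2,\qquad f'_2=f'_3=x_1^2
\]
also satisfies (O). The sink has become the source.
\end{example}

Positivity of the density cannot be dropped from Theorem~\ref{thm:exact}(b).

\begin{example}
Let $q(u)=3u^2-1$, and let $(U,V)$ have density $\frac14+\frac1{16}\{uq(v)+vq(u)\}$ on $[-1,1]^2$. Then $\E[V\mid U]=q(U)/12$ and $\E[U\mid V]=q(V)/12$. Both directions satisfy (B).
\end{example}

\section{Generic identification in a prescribed function class}
\label{sec:generic}

We now assume only (O). The standardized disturbance law is fixed, and genericity refers to finitely many coefficients and scales. A function is \emph{piecewise polynomial} if it is a finite sum of polynomials multiplied by indicators of semialgebraic sets. Examples are splines with free knots, regression trees and ReLU networks.

\begin{assumption}\label{ass:generic}
Let $\cG$ be a DAG. The vector $Z$ has a density, $\E e^{\delta\|Z\|}<\infty$ for some $\delta>0$, and $\E[Z_j\mid Z_{\nd(j)}]=0$ for all $j$. The class $\cF$ is a linear space of Borel functions on $\R^p$, and one of the following holds:
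\begin{itemize}
\item[(a)] $\cF$ has at most countable dimension, and the density of $Z$ is positive;
\item[(b)] $\cF$ has at most countable dimension and consists of real-analytic functions;
\item[(c)] $\cF$ consists of all piecewise polynomial functions, and the density of $Z$ is a positive Schwartz function.
\end{itemize}
For each $j$, $\cF_j\subseteq\cF$ is a finite-dimensional space of continuous functions of $x_{\pa(j)}$ with at most polynomial growth. It contains all affine functions of $x_{\pa(j)}$ and, for each parent $i$, a function that is not affine in $x_i$.
\end{assumption}

Dimension is meant algebraically, so (a) covers all finite linear combinations from a countable dictionary. For $(f,s)\in\prod_j\cF_j\times(0,\infty)^p$, define $X$ by
\[
X_j=f_j(X_{\pa(j)})+s_jZ_j .
\]
Write $\cF(S)$ for the functions in $\cF$ that depend only on $x_S$.

\begin{theorem}[Generic identification relative to $\cF$]\label{thm:generic}
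Under Assumption~\ref{ass:generic}, the following holds for Lebesgue almost every $(f,s)$. For every ancestral set $S$ and every $j\in S$,
\begin{equation}\label{eq:sinktest}
\E[X_j\mid X_{S\setminus j}]\in\cF(S\setminus j)\quad\Longleftrightarrow\quad j\text{ has no child in }S,
\end{equation}
where membership is up to almost sure equality. Every representation $f'$ of $X$ that has mechanisms in $\cF$ and satisfies {\rm(O)} has $f'(X)=f(X)$ almost surely, and its graph contains $\cG$.
\end{theorem}

The proof has two parts. Varying the location and scale of a child forces a reverse regression in $\cF$ to be polynomial. Varying its mechanism then rules out polynomials. The first part is a variant of the description of finite-dimensional translation-invariant spaces \citep{AK}, and is proved in the appendix.

\begin{lemma}\label{lem:units}
Let $\cV$ be an $N$-dimensional space of measurable functions on $\R^m\times\R$, modulo Lebesgue null sets. Suppose that $(w,y)\mapsto g(w,(y-a)/s)$ belongs to $\cV$ for a set of $(a,s)\in\R\times(0,\infty)$ of positive outer measure. Then $g(w,y)=\sum_{k<N}c_k(w)y^k$ almost everywhere.
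\end{lemma}

A subset of $\R^m$ is \emph{Zariski dense} if no nonzero polynomial vanishes on it.

\begin{lemma}[Polynomial reverse regressions]\label{lem:reverse}
Let $(\xi_1,\dots,\xi_m,V)$ have finite moments of all orders. Suppose that $U=\xi_1$ has a density and an exponential moment, and that $H=\xi_2$ is a function of $U$. Assume that $\E[U\mid\theta^\top\xi+V]$ is a polynomial of degree less than $N$ in $\theta^\top\xi+V$, for all $\theta$ in a Zariski dense set. Then $H$ is almost surely an affine function of $U$.
\end{lemma}

\begin{proof}
We may take $N\ge2$. Put $Y=\theta^\top\xi+\lambda V$. For $k\ge N$, let $\Delta_k(\theta,\lambda)$ be the determinant with rows
\[
\bigl(\E Y^{l},\ \E Y^{l+1},\ \dots,\ \E Y^{l+N-1},\ \E[UY^l]\bigr),\qquad l\in\{0,\dots,N-1,k\}.
\]
This is a homogeneous polynomial in $(\theta,\lambda)$. When $\E[U\mid Y]$ is a polynomial of degree less than $N$, the last column is a combination of the others. Hence $\Delta_k(\cdot,1)=0$, and $\Delta_k=0$ by homogeneity.

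We may therefore remove the noise and take $Y_\tau=U+\tau H$. The matrix $(\E Y_\tau^{l+l'})_{l,l'<N}$ is invertible for small $\tau$, since $U$ has a density. Let $g_\tau$ be the least squares polynomial of degree less than $N$ for predicting $U$ from $Y_\tau$. Its coefficients are analytic in $\tau$, and $g_0(y)=y$. Put $R_\tau=U-g_\tau(Y_\tau)$. The normal equations and the identities $\Delta_k=0$ give
\begin{equation}\label{eq:orth}
\E[R_\tau Y_\tau^k]=0\qquad\text{for all }k\ge0.
\end{equation}

The curve $R_\tau$ is analytic and lies in the span of finitely many monomials in $U,H$. If it is not zero in $L^2$ near $\tau=0$, then $R_\tau=\tau^nr+O(\tau^{n+1})$ for some nonzero square integrable function $r$ of $U$. Dividing \eqref{eq:orth} by $\tau^n$ and letting $\tau\to0$ gives $\E[rU^k]=0$ for all $k$. But polynomials are dense in $L^2$ of a law on $\R$ with an exponential moment \citep{BC}, so $r=0$, a contradiction.

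Thus $U=g_\tau(U+\tau H)$ almost surely for each small $\tau$. Differentiating at zero gives $H=q(U)$ for the polynomial $q=-\partial_\tau g_\tau|_{\tau=0}$. Then $g_\tau(u+\tau q(u))=u$ is an identity of polynomials. Degrees multiply under composition, so $\deg q\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
If $j$ has no child in $S$, then $\pa(j)\subseteq S\setminus j\subseteq\nd(j)$, and the regression in \eqref{eq:sinktest} is $f_j$. Now fix $S$ and $j$ such that $j$ has a child in $S$. Call $(f,s)$ \emph{bad} if the regression belongs to $\cF(S\setminus j)$. We show that the bad set is null.

In each case, $\cF(S\setminus j)$ is a countable union of Borel families $\phi_\lambda$ with finitely many real parameters. If $p_{f,s}$ is the density of $X_S$, the condition
\[
\int\Bigl|\int\bigl(x_j-\phi_\lambda(x_{S\setminus j})\bigr)\,p_{f,s}(x_S)\,dx_j\Bigr|\,dx_{S\setminus j}=0
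\]
is Borel in $(f,s,\lambda)$. The bad set is thus a countable union of projections of Borel sets, and is Lebesgue measurable. Suppose that it has positive measure.

\smallskip\noindent\emph{Step 1: isolating one equation.}
Order $S$ topologically, and let $c$ be the last child of $j$ in $S$. By Fubini's theorem we can fix all parameters except $(f_c,s_c)$ so that the bad values of $(f_c,s_c)$ have positive measure. Put
\[
W=\bigl((X_k)_{k\in S,\ k<c,\ k\ne j},\ (Z_k)_{k\in S,\ k>c}\bigr).
\]
The law of $(W,X_j,Z_c)$ does not depend on $(f_c,s_c)$. It has a density, which is positive in cases (a) and (c). No node of $S$ after $c$ is a child of $j$. Hence $X_{S\setminus j}=\Gamma(W,X_c)$ for a homeomorphism $\Gamma$ that does not depend on $(f_c,s_c)$. The space $\widetilde\cF=\{\phi\circ\Gamma:\phi\in\cF(S\setminus j)\}$ has at most countable dimension in cases (a) and (b). Its elements are analytic in case (b) and piecewise polynomial in case (c).

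Choose a basis $1,h_1,\dots,h_m$ of $\cF_c$ with $h_1=x_j$ and $h_2$ not affine in $x_j$. Let $\xi_l=h_l(X_{\pa(c)})$. After a smooth change of parameters,
\[
X_c=a+s_cY_\theta,\qquad Y_\theta=\theta^\top\xi+Z_c .
\]
Put $g_\theta(w,y)=\E[X_j\mid W=w,Y_\theta=y]$. The parameter $(a,s_c,\theta)$ is bad exactly when
\begin{equation}\label{eq:bad}
g_\theta(W,Y_\theta)=\phi(W,a+s_cY_\theta)\quad\text{almost surely, for some }\phi\in\widetilde\cF.
\end{equation}
Let $\Theta$ be the set of $\theta$ for which the bad pairs $(a,s_c)$ have positive measure. Then $\Theta$ has positive measure.

\smallskip\noindent\emph{Step 2: for $\theta\in\Theta$, the function $g_\theta$ is polynomial in $y$, with degree bounded in $w$.}
In case (a), \eqref{eq:bad} holds Lebesgue almost everywhere. The space $\widetilde\cF$ is a countable union of finite-dimensional spaces, and Lemma~\ref{lem:units} applies to one of them.

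In case (b), one instance of \eqref{eq:bad} provides a version of $g_\theta$ that is analytic on the whole space. For this version every instance of \eqref{eq:bad} holds everywhere, since it holds on a set of positive Lebesgue measure. Lemma~\ref{lem:units} applies again.

In case (c), the density of $(W,X_j,Y_\theta)$ at $(w,u,y)$ is a constant multiple of the density of $Z_S$ at a point $z$. Here $z_j=(u-f_j)/s_j$, with $f_j$ determined by $w$, and $y$ enters only as a shift of $z_c$. The density of $Z_S$ is a positive Schwartz function. So every derivative in $y$ is bounded by a multiple of $(1+|z_j|)^{-3}$, and we can differentiate under the two integrals in $u$ whose ratio is $g_\theta$. Thus $g_\theta(w,\cdot)$ is smooth. By \eqref{eq:bad}, for almost every $w$ it agrees almost everywhere with a function that has finitely many polynomial pieces, of degree bounded independently of $w$. Smoothness forces the pieces to coincide.

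\smallskip\noindent\emph{Step 3: the contradiction.}
For some $N$, the set of $\theta\in\Theta$ for which the degree is less than $N$ has positive outer measure. It is therefore Zariski dense, and so is any countable subset $\Theta_0$ that is dense in it. For almost every value $w$ of $W$, the following holds under the conditional law given $W=w$: for all $\theta\in\Theta_0$, the regression of $X_j$ on $Y_\theta$ is a polynomial of degree less than $N$.

Under this law $X_j$ is a constant plus $s_jZ_j$, so it has a density and an exponential moment. The $\xi_l$ are functions of $X_j$ of polynomial growth, and $Z_c$ has all moments. Lemma~\ref{lem:reverse} shows that $\xi_2$ is almost surely affine in $X_j$. In cases (a) and (c), positivity of the density and continuity imply that $h_2$ is affine in $x_j$ everywhere. In case (b), the analytic function $\partial^2h_2/\partial x_j^2$ vanishes on a set of positive measure, hence everywhere. This contradicts the choice of $h_2$. There are finitely many pairs $(S,j)$, so \eqref{eq:sinktest} holds for almost every $(f,s)$.

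\smallskip\noindent\emph{Step 4: uniqueness.}
Let $f'$ satisfy (O) with mechanisms in $\cF$, and take a topological order for it. Its last node $j$ satisfies $\E[X_j\mid X_{-j}]=f_j'(X)$. By \eqref{eq:sinktest}, $j$ is a sink of $\cG$, so $[p]\setminus j$ is ancestral. Repeating the argument shows that the order is topological for $\cG$. Lemma~\ref{lem:order} gives $f'(X)=f(X)$ almost surely. By positivity or analyticity, $f'=f$ Lebesgue almost everywhere. Outside a finite union of proper subspaces of $\cF_j$, the continuous function $f_j$ depends on every parent of $j$. Each of these must then be a parent of $j$ for $f'$.
\end{proof}

\section{A causal discovery algorithm}
\label{sec:alg}

Criterion \eqref{eq:sinktest} detects sinks. It leads to the regression and elimination scheme of \citet{Peters}, with the independence test replaced by a conditional moment statistic in the style of \citet{Bierens}. Given i.i.d.\ observations $X^{(1)},\dots,X^{(n)}$, start with $S=[p]$ and repeat the following until $S$ is empty.
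\begin{enumerate}
\item For each $j\in S$, regress $X_j$ on $\cF(S\setminus j)$ by least squares. From the residuals $\hat r_1,\dots,\hat r_n$, compute
\[
\widehat T(j,S)=\frac1{n^2}\sum_{\mu,\nu=1}^n\hat r_\mu\hat r_\nu\exp\bigl(-\|X^{(\mu)}_{S\setminus j}-X^{(\nu)}_{S\setminus j}\|^2\bigr).
\]
\item Choose $j$ with the smallest score, and place it last among the nodes of $S$. Record its fitted function $\hat f_j$, and remove $j$ from $S$.
\end{enumerate}
The procedure uses $p(p+1)/2$ regressions and no threshold.

\begin{proposition}
Let Assumption~\ref{ass:generic} hold with a finite-dimensional class $\cF$ of functions of at most polynomial growth. For almost every $(f,s)$, with probability one, the algorithm returns a topological order of $\cG$ for all large $n$, and $\hat f_j\to f_j$ in $L^2$ of the law of $X$.
\end{proposition}

\begin{proof}
Fix $S$ and $j$. All variables have finite moments. By the law of large numbers, the fitted function converges almost surely to the $L^2$ projection of $X_j$ onto $\cF(S\setminus j)$. Let $r$ be the population residual, and let $\kappa$ be the Gaussian kernel above. The score is the squared norm of $n^{-1}\sum_\nu\hat r_\nu\kappa(X^{(\nu)}_{S\setminus j},\cdot)$ in the reproducing kernel Hilbert space of $\kappa$. Since $\kappa$ is bounded, the law of large numbers in this space gives
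\[
\widehat T(j,S)\longrightarrow\bigl\|\E[r\,\kappa(X_{S\setminus j},\cdot)]\bigr\|^2\quad\text{almost surely}.
\]
Gaussian convolution is injective on finite signed measures. So the limit vanishes exactly when $\E[r\mid X_{S\setminus j}]=0$, that is, when $\E[X_j\mid X_{S\setminus j}]\in\cF(S\setminus j)$. By \eqref{eq:sinktest}, for all large $n$ the minimizer in every ancestral set is a sink of that set. Removing it leaves an ancestral set, and its projection is $f_j$.
\end{proof}

\section{Conclusion}

In the models studied here, nonlinearity identifies the causal graph without independent disturbances. Under mean independence and a positive density, identification is exact for polynomial systems with no linear path effect. Under order-dependent mean independence, it holds for almost all parameters in the classes of Assumption~\ref{ass:generic}.

Two questions remain. First, we do not know whether a positive density can replace regularity in Theorem~\ref{thm:iff}, as it does when there is no linear path effect. Second, our results concern identification and consistency, and give no rates. The exact results use the behavior of polynomials at infinity, so two models that they distinguish may still be hard to separate in a finite sample. Sample complexity bounds would require a lower bound on the population score of a node that is not a sink.

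\appendix

\section{Remaining proofs}

\begin{proof}[Proof of Lemma~\ref{lem:vol}]
Put $\eps_k=\sigma_kZ_k$. Conditioning on $\sigma$ gives (M), a density, finite variances and unboundedness. It remains to prove \eqref{eq:tail}. Fix $i$ and $h$.

There is $\gamma>0$ such that every nonzero polynomial $q$ of degree at most $\deg h$ satisfies
\[
\PP\bigl(|q(Z_{-i})|>\gamma\|q\|\bigr)\ge\tfrac12,
\]
where $\|q\|$ is the largest modulus of a coefficient. Otherwise, compactness of the unit sphere would give a nonzero $q$ with $\PP(q(Z_{-i})=0)\ge\frac12$, although $Z_{-i}$ has a density.

Write $h(\eps)=\sum_\alpha c_\alpha(\eps_i)\,\sigma_{-i}^\alpha Z_{-i}^\alpha$. Some $c_\alpha$ has degree $d$. Consider the event
\[
E_t=\{|\eps_i|>t,\ \min\nolimits_k\sigma_k\ge s\},
\]
which is determined by $(\sigma,Z_i)$. For large $t$, on this event $h(\eps)$ is a polynomial in $Z_{-i}$ with a coefficient of modulus at least $c_0t^d$, where $c_0>0$ is constant. Hence $\PP(|h(\eps)|>\gamma c_0t^d)\ge\frac12\PP(E_t)$. Conditioning on $Z_i$ and using \eqref{eq:vol} gives $\PP(E_t)\ge s\,\PP(|\eps_i|>t)$.
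\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:units}]
The group of maps $T(y)=a+sy$, $s>0$, acts by $(Tg)(w,y)=g(w,T^{-1}y)$. Orbit maps are continuous for local convergence in measure, and finite-dimensional subspaces are closed in this topology. So $A=\{T:Tg\in\cV\}$ is closed, and it has positive Haar measure.

Among the measurable subsets of $A$ of positive measure, choose $A'$ so that $\cV'=\operatorname{span}\{Tg:T\in A'\}$ has the least dimension. By continuity of translation in $L^1$ of the group, $A'\cap TA'$ has positive measure for all $T$ near the identity. Minimality then gives $\cV'\subseteq T\cV'$, and equality follows by dimension. The group is connected, so $\cV'$ is invariant under all of it. In particular $g\in\cV'$.

The translations form a continuous one-parameter group $e^{aM}$ on $\cV'$. Conjugating by the dilation $y\mapsto2y$ shows that $M$ is similar to $2M$, so $M$ is nilpotent. Hence there are $g_k\in\cV'$ such that, for each $a$,
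\[
g(w,y-a)=\sum_{k<N}a^kg_k(w,y)\qquad\text{for almost all }(w,y).
\]
By Fubini's theorem, there is a value of $y$ for which this holds for almost all $(w,a)$. This is the required form of $g$.
\end{proof}

\end{document}
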